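# Nearly instance-optimal algorithms for loss-based multicast tree inference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multicast tree can be inferred from the probe packets that its $n$ receivers lose. The known sample complexity is $O(\epsilon^{-2}\ln(n/\delta))$ for sensitivity $\epsilon$ and failure probability $\delta$. This is a worst-case bound, and it assumes that every receiver gets a constant fraction of the probes.

We remove that assumption and determine the sample complexity of individual networks, of any depth and degree. We define an explicit number $K$ for each network and give a polynomial-time algorithm that stops by itself with the correct tree after $O(K(\ln(n/\delta)+\ln\ln 3K))$ probes. Every reliable algorithm needs $\Omega(K\ln(1/\delta))$ probes on that same network, under a mild condition that is vacuous for binary trees.

We also find the worst-case complexity, up to absolute constants, when link losses lie in $[\epsilon,g]$ and receivers get at least a fraction $\rho$ of the probes. It is $\rho^{-\kappa}(1/\epsilon+g^2/\epsilon^2)\ln(n/\delta)$ for the topology, and $\rho^{-\kappa}(g/\epsilon^2)\ln(n/\delta)$ if edge weights are also required. The exponent $\kappa$ equals 1 up to $g=3/4$ and increases towards 2 beyond that point.

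## 1 Introduction

A multicast sender usually does not know the tree along which its packets travel. Receivers that share a lossy link tend to miss the same packets, so the tree can be recovered from their records. Probes consume bandwidth, and routes may change while they are being sent. The number of probes is therefore the main cost of the method.

This paper asks how many probes a given network requires, and whether an algorithm that knows nothing about the network can stop after about that many.

### 1.1 Previous work

Ratnasamy and McCanne [11] proposed building the tree by repeatedly merging groups of receivers, where a group receives a probe if any member does. Duffield, Horowitz, Lo Presti and Towsley [4] proved consistency of such algorithms. They also studied the asymptotic error probability on a fixed tree, including its behaviour for small losses.

Ni and Tatikonda [9] gave a rooted neighbor-joining algorithm with exponential error bounds whose constants depend on the network. Bhamidi, Rajagopal and Roch [2] treat delays. They also report an unpublished $O(\epsilon^{-2}\log n)$ bound of Liang et al. for losses.

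Our starting point is the work of Datta [3]. Its Theorem 7 states that $\Theta(\epsilon^{-2}\ln(n/\delta))$ probes give all edge weights to within $\epsilon/2$, provided that the reception probability $\rho$ is bounded below by a constant. The dependence on $\rho$ is not determined there. For the topology alone, [3] states the lower bound $\Omega(\epsilon^{-1}\ln(n/\delta))$, which leaves a gap of $1/\epsilon$.

Related questions arise in phylogenetics. Steel and Székely [14] use the Hellinger distance to bound the cost of a short edge. Phase transitions in sample complexity are known for symmetric mutation models [8, 12], and [12] relates statistical to combinatorial distance between trees. Sufficient sample sizes for irreversible mutations appear in [1, 15]. We are not aware of an earlier characterization for individual multicast networks, or of tight bounds in $\rho$ and $g$.

We take the merging scheme from [4, 11] and the threshold rule for high degrees from [9]. The statistic that we modify is the classical Lincoln–Petersen estimate [13]. Guessing an answer and then verifying it is a standard device in sequential learning [6].

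### 1.2 Our contributions

**Bounds for each network:** Theorem 1 shows that an explicit quantity $K$ governs the sample complexity of each network. The upper and lower bounds agree within an absolute constant when $\delta\le 1/(n\ln 3K)$, and within a logarithmic factor otherwise.

**Tight worst-case bounds:** Theorem 2 gives the dependence on all of $n,\delta,\epsilon,g,\rho$. For constant $\rho$ it improves the bound of [3] by a factor $g$ for the weights and $\epsilon+g^2$ for the topology. The rate $1/\epsilon$ suggested in [3] for the topology holds precisely when $g=O(\sqrt\epsilon)$.

**Pessimistic grouping:** Earlier algorithms compare estimates of the *probability* of reaching a branch point. Ours compares upper confidence bounds on the *number of probes that actually reached it*. Poorly observed pairs get large bounds and are postponed. Fluctuations in the losses above the branch point do not enter the comparison.

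## 2 Our model and problem description

**The network model.** The source $s$ of a rooted tree $T$ has one child $r$. The $n\ge3$ leaves are the receivers. All remaining nodes are *branch nodes* and have at least two children. Branch nodes other than $r$ are *inner*. We write $\pi(v)$ for the parent of $v$ and $R(v)$ for the receivers at or below $v$. The topology is the family of sets $R(v)$.

**The packet loss model.** The edge into $v$ passes a probe with probability $p_v\in(0,1]$, its *weight*, independently over edges and probes. Its *loss* is $\ell_v=1-p_v$. We require $\ell_v>0$ for inner $v$. Taking $p_r=1$ models a source that branches. A *network* is a pair $\theta=(T,p)$, and $P_\theta$ is the law of the set of receivers that get one probe.

For a set $A$ of receivers, let $Y_A$ indicate that some member of $A$ gets the probe. Let $\alpha_v$ be the probability of reaching $v$, and put
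$$\gamma_v=\Pr(Y_{R(v)}=1),\qquad \beta_v=\gamma_v/\alpha_v,\qquad a_v=p_v\beta_v=\gamma_v/\alpha_{\pi(v)}.$$
Receivers have $\beta_v=1$. At a branch node, $1-\beta_v$ is the product of $1-a_w$ over the children $w$. We will often use
$$\max(\ell_v,1-\beta_v)\le 1-a_v\le \ell_v+1-\beta_v. \tag{1}$$

### 2.1 Tree estimation and weight estimation

For $0\le\epsilon\le1/2$, let $\mathcal M_\epsilon$ contain all networks on the given receivers whose inner nodes have $\ell_v\ge\epsilon$. *Tree estimation* asks for the topology. *Weight estimation* asks for the topology and for every weight to within $\epsilon/2$.

For $0<\epsilon\le g<1$, let $\mathcal C(\epsilon,g,\rho)\subseteq\mathcal M_\epsilon$ contain the networks in which all losses lie in $[\epsilon,g]$ and all receivers have $\alpha_v\ge\rho$. The setting of [3] is $g=1-\epsilon$ with $\rho$ constant.

### 2.2 Reliability and the difficulty of a network

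Throughout, $0<\delta\le1/8$. An algorithm that chooses when to stop is *$\delta$-reliable* if, on every network in $\mathcal M_\epsilon$, it outputs a wrong topology with probability at most $\delta$.

For siblings $w,w'$ with parent $x$, define
$$c(w,w';\eta)=\frac{\eta+(1-a_w)(1-a_{w'})}{\alpha_x\,a_w\,a_{w'}\,\eta^2}.$$
This decreases in $\eta$, and we set $c(w,w';0)=\infty$. For an inner node $v$, let $\mu_v$ be the least value of $\gamma$ among the children and siblings of $v$, and define
$$K_v=\frac{1-a_v}{\mu_v\,\beta_v\,\ell_v^2}.$$

The *difficulty* $K=K_\epsilon(\theta)$ is the largest of the following numbers:

- $K_v$, over all inner nodes $v$;
- $c(w,w';\epsilon)$, over all siblings whose parent has at least three children.

We have $K\ge1$. For binary trees, $K$ does not depend on $\epsilon$.

Finally, let $d(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ be the squared Hellinger distance. Let $d_*$ be the infimum of $d(P_\theta,P_{\theta'})$ over all $\theta'\in\mathcal M_\epsilon$ with topology different from $T$.

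## 3 Topology inference of multicast trees

Suppose $m$ probes are sent, and let $N_v$ of them reach $v$. Let $A,B$ be disjoint nonempty sets of receivers, and let $u$ be the lowest common ancestor (lca) of $A\cup B$. The pair is *separated* (at $u$) if $A$ lies below one child of $u$ and $B$ lies below another.

Among the probes that reach $u$, let $n_{ij}$ count those with $(Y_A,Y_B)=(i,j)$. The receivers observe $n_{11},n_{10},n_{01}$. For a separated pair, the hidden count $n_{00}$ should be close to $n_{10}n_{01}/n_{11}$.

Fix a confidence parameter $L>0$, and write $\lambda=\sqrt L$ and $z_+=\max(z,0)$. Define
$$X^+=\frac{(\sqrt{n_{10}}+\lambda)(\sqrt{n_{01}}+\lambda)}{(\sqrt{n_{11}}-\lambda)_+}+\lambda,\qquad
X^-=\left(\frac{(\sqrt{n_{10}}-\lambda)_+(\sqrt{n_{01}}-\lambda)_+}{\sqrt{n_{11}}+\lambda}-\lambda\right)_+,$$
where division by zero gives $\infty$. Our upper and lower bounds for $N_u$ are
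$$U(A,B)=n_{11}+n_{10}+n_{01}+(X^+)^2,\qquad D(A,B)=n_{11}+n_{10}+n_{01}+(X^-)^2.$$
A node used as an argument stands for its set of receivers.

### 3.1 The pessimistic grouping algorithm

Algorithm PG takes the receivers' records, $\epsilon$ and $L$.

1. Make all receivers active. Set $\hat N_v=N_v$ for the receivers, and $\hat N_s=m$.
2. Choose distinct active nodes $i,j$ that minimize $U(i,j)$.
3. Create a node $x$ with $\hat N_x=U(i,j)$. Its children are $i$, $j$, and every other active node $k$ with $U(i,k)<(1+\epsilon/5)U(i,j)$. Activate $x$ and deactivate its children.
4. If several nodes are active, return to step 2. Otherwise attach the active node to $s$, and output the tree with weights $\hat p_v=\hat N_v/\hat N_{\pi(v)}$.

Ties and undefined ratios are resolved arbitrarily.

### 3.2 Sequential implementation

We associate two kinds of *checks* with a candidate tree $\hat T$.

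- **Edge checks.** For each inner node $v$ of $\hat T$, children $v_1\neq v_2$ of $v$, and sibling $w$ of $v$, require $U(v_1,v_2)<D(v,w)$.
- **Fan checks.** For each node of $\hat T$ with at least three children, and any two pairs $\{v_1,v_2\}$ and $\{w_1,w_2\}$ of its children, require both $U(v_1,v_2)<(1+\epsilon/2)D(w_1,w_2)$ and $\epsilon D(w_1,w_2)\ge16L$.

Algorithm SPG runs in phases $k=1,2,\dots$, with $L_k=\ln(50n^2k^2/\delta)$. In phase $k$ it runs PG on $2^k$ probes, and evaluates the checks of the resulting tree on $2^k$ fresh probes. If all checks pass, it outputs that tree and stops.

## 4 Analytical Results

All constants below, including $C$ and those in asymptotic notation, are absolute.

**Theorem 1** *Let $\theta=(T,p)\in\mathcal M_\epsilon$ have difficulty $K$.*

*(a) With $L=\ln(20n^2/\delta)$ and $m\ge CK\ln(n/\delta)$, PG outputs $T$ with probability at least $1-\delta$.*

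*(b) SPG is $\delta$-reliable. If $K<\infty$, then with probability at least $1-\delta$ it outputs $T$ after $O(K(\ln(n/\delta)+\ln\ln3K))$ probes.*

*Suppose in addition that $\ell_w\ge2\epsilon$ whenever the parent of $w$ has at least three children.*

*(c) If a $\delta$-reliable algorithm, run on $\theta$, outputs $T$ within $m$ probes with probability at least $1-\delta$, then $m\ge\frac K{128}\ln\frac1{4\delta}$.*

*(d) $d_*=\Theta(1/K)$.*

In particular, SPG with $\epsilon=0$ handles every binary network, with $\delta$ as its only parameter.

**Theorem 2** *Let*
$$\kappa=\max\left\{1,\;2-\frac{\ln4}{\ln(1/(1-g))}\right\}.$$
*On $\mathcal C(\epsilon,g,\rho)$, with failure probability at most $\delta$, PG solves tree estimation and weight estimation with, respectively,*
$$O\!\left(\rho^{-\kappa}\Big(\frac1\epsilon+\frac{g^2}{\epsilon^2}\Big)\ln\frac n\delta\right)\qquad\text{and}\qquad O\!\left(\rho^{-\kappa}\,\frac g{\epsilon^2}\,\ln\frac n\delta\right)$$
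*probes. If $\epsilon\le g/16$, $\rho\le1/16$ and $n\ge C(\rho^{-1}+g^{-1}\ln\rho^{-1})$, then every algorithm needs these numbers of probes in the worst case, up to a constant factor.*

We prove the lower bounds first.

### 4.1 Lower bounds for a single edge

**Lemma 3** *Let $v$ be inner with parent $u$, and write $p=p_v$, $\ell=\ell_v$.*

*(i) Suppose $v$ has exactly two children $w,w'$. Form $\theta'$ by deleting $v$ and attaching $w,w'$ to $u$ with weights $pp_w$ and $pp_{w'}$. Then*
$$d(P_\theta,P_{\theta'})\le\min\left\{4p\ell,\ \frac{8\alpha_va_wa_{w'}\ell^2}{\ell+(1-pa_w)(1-pa_{w'})}\right\}.$$

*(ii) Suppose a sibling $w$ of $v$ has $p_w<p$ and $a_w<a_v/2$. Form $\theta'$ by reattaching $w$ to $v$ with weight $p_w/p$. If $u$ is left with one child, merge its two edges and multiply their weights. Then*
$$d(P_\theta,P_{\theta'})\le\frac{4\gamma_w\beta_v\ell^2}{1-a_v}.$$

**Proof:** Take $(A,B)=(R(w),R(w'))$ in (i) and $(A,B)=(R(v),R(w))$ in (ii), with the sets defined in $\theta$. Let $P$ and $Q$ be the laws of $(Y_A,Y_B)$ in $\theta$ and $\theta'$, given that the probe reaches $u$. For this purpose we keep $u$ even if it has one child.

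Given arrival at $u$ and the value of $(Y_A,Y_B)$, the reception pattern has the same law in both networks. The same holds given non-arrival. Hence $d(P_\theta,P_{\theta'})\le\alpha_ud(P,Q)$.

The laws $P$ and $Q$ have equal marginals, so their four cells differ by the same absolute amount $\Delta$. If $\max(P,Q)\ge t$ in every cell, then $d(P,Q)\le\min(4\Delta,4\Delta^2/t)$.

(i) Write $a=a_w$ and $b=a_{w'}$. Then $\Delta=p\ell ab$, and
$$P_{11}=pab,\quad Q_{10}=pa(1-pb),\quad Q_{01}=pb(1-pa),\quad P_{00}=1-a_v.$$
Since $pa,pb\le a_v$, we may take $t=pab(1-a_v)$. Finally, $1-a_v$ is at least $\ell$, and at least $Q_{00}=(1-pa)(1-pb)$.

(ii) Here $\Delta=\ell\beta_va_w$, and
$$Q_{11}=\beta_va_w,\quad P_{01}=(1-a_v)a_w,\quad P_{10}=a_v(1-a_w),\quad P_{00}=(1-a_v)(1-a_w).$$
Since $a_w<a_v/2\le1/2$, we may take $t=\beta_va_w(1-a_v)$. ■

### 4.2 Lower bounds for general trees

**Lemma 4** *Under the additional hypothesis of Theorem 1, $d_*\le\min(1,64/K)$.*

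**Proof:** Let $w,w'$ be children of a node with at least three children. If $\epsilon=0$, inserting an edge of arbitrarily small loss above $w,w'$ shows that $d_*=0$.

If $\epsilon>0$, insert an edge of loss $\epsilon$ above them and divide their weights by $1-\epsilon$. The new network is in $\mathcal M_\epsilon$, because $(1-2\epsilon)/(1-\epsilon)\le1-\epsilon$. The operation of Lemma 3(i) turns it back into $\theta$, so
$$d_*\le\frac8{(1-\epsilon)\,c(w,w';\epsilon)}\le\frac{16}{c(w,w';\epsilon)}. \tag{2}$$

Now let $v$ be inner, with distinct children $y,y'$. Apply Lemma 3(i) if these are its only children. Otherwise apply (2) and $\ell_v\ge\epsilon$. In both cases,
$$d_*\le\frac{16}{c(y,y';\ell_v)}\le\frac{16\,\gamma_y\beta_v\ell_v^2}{1-a_v}, \tag{3}$$
where the last step uses (1) and $a_{y'}\le\beta_v$.

Since $n\ge3$, at least one of these applications of Lemma 3(i) is available. As $4p\ell\le1$, this gives $d_*\le1$.

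It remains to show $d_*\le64/K_v$. If $\mu_v$ is attained at a child, this follows from (3). Otherwise $\mu_v=\gamma_w$ for a sibling $w$, and there are three cases.

- If $\gamma_w\ge\gamma_v/2$, then $\gamma_y\le2\mu_v$, and (3) gives $d_*\le32/K_v$.
- If $\gamma_w<\gamma_v/2$ and $p_w<(1-\epsilon)p_v$, the network of Lemma 3(ii) is in $\mathcal M_\epsilon$. So $d_*\le4/K_v$.
- If $\gamma_w<\gamma_v/2$ and $p_w\ge(1-\epsilon)p_v$, then $a_w<a_v/2$ and $p_w\ge p_v/2$. So $\beta_w<\beta_v\le1$, and $w$ is inner. Also $\ell_w\le\ell_v+\epsilon\le2\ell_v$. Applying (3) at $w$ gives $d_*\le16\gamma_w\beta_w\ell_w^2/(1-a_w)\le64/K_v$. ■

**Proof of Theorem 1(c):** Consider the event that $T$ is output within $m$ probes. It has probability at least $1-\delta$ under $\theta$. It has probability at most $\delta$ under any $\theta'\in\mathcal M_\epsilon$ with another topology. Lemmas 12 and 4 give
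$$2\delta\ge\tfrac12(1-d_*/2)^{2m}\ge\tfrac12e^{-2md_*}\ge\tfrac12e^{-128m/K}.\qquad■$$

To obtain the factor $\ln n$ we use many independent copies of one hard decision, as in [3]. A *gadget* is a weighted forest hanging from a node $h$, the *hub*. Its law is that of its reception pattern, given arrival at $h$.

**Lemma 5** *Let two gadgets $G_0,G_1$ have laws at distance $d\le1$. Suppose $h$ carries $k$ gadgets on disjoint receivers, each a copy of $G_0$ or $G_1$, and the rest of the network is fixed. An algorithm that finds all $k$ choices with probability at least $1-\delta$, in each of the $2^k$ networks, needs*
$$m\ge\frac{\ln(k/(16\delta))}{4\alpha_hd}.$$

**Proof:** Make the choices uniformly at random, and reveal which probes reach $h$. The $k$ testing problems are then independent, and the rest of the data carries no information about them. By Lemma 12, each has optimal error at least $\frac14e^{-2N_hd}$.

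By Markov's inequality, $N_h\le2m\alpha_h$ with probability at least $1/2$. With $z=\frac k4e^{-4m\alpha_hd}$, it follows that
$$\delta\ge\tfrac12(1-e^{-z})\ge\tfrac14\min(1,z).$$
Hence $z\le4\delta$. ■

**Proof of the lower bounds in Theorem 2:** Let $W$ be a weighted tree together with an edge entering its root, called its *stem*. Let $a$ be the probability that a probe entering the stem reaches some receiver of $W$.

The gadget $G_0$ contains three copies of $W$. Copies 1 and 2 hang from a node joined to the hub by an edge of loss $\epsilon$. Copy 3 hangs from the hub, with its stem weight multiplied by $1-\epsilon$. In $G_1$, copies 2 and 3 exchange places.

The two topologies differ, but the operation of Lemma 3(i) takes both gadgets to the same gadget. The triangle inequality for $\sqrt d$ gives
$$d\le\min\left\{16\epsilon,\ \frac{32a^2\epsilon^2}{\epsilon+(1-a)^2}\right\}\le1. \tag{4}$$

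*Case $g\le3/4$.* Let $j\ge1$ be the largest integer with $(1-g)^j\ge4\rho$. Join the source to the hub by a path of $j\le g^{-1}\ln\rho^{-1}$ edges of loss $g$. Give each intermediate node one receiver, on an edge of loss $g$. Then $4\rho\le\alpha_h<16\rho$.

Let $W$ be one receiver with stem loss $g/2$. By (4), $d\le128\epsilon^2/(\epsilon+g^2)$.

For weight estimation, let each gadget instead be one receiver with loss $g/2$ or $g/2+2\epsilon$. Accuracy $\epsilon/2$ distinguishes these, and $d\le4\epsilon^2(2/g+2)\le16\epsilon^2/g\le1$.

*Case $g>3/4$.* Take $h=r$ and $p_r=1/2$. Put
$$q=1-g,\qquad x=\frac{\ln(1/(8\rho))}{\ln(1/q)},\qquad t=\lceil x\rceil.$$
Let $W$ have stem weight $1/2$, followed by a complete binary tree of height $t$ with all weights $(8\rho)^{1/t}$.

This weight equals $q^{x/t}\ge q$. It is at most $1/2$: for $t=1$ it is $8\rho$, and for $t\ge2$ it is at most $\sqrt q$.

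We have $a\le1/2$. Since $2^x\le\rho^{\kappa/2-1}$, a union bound also gives $a\le2^{t-1}\cdot8\rho\le8\rho^{\kappa/2}$. So (4) gives $d=O(\rho^\kappa\epsilon^2)$. This suffices for both problems, because weight estimation includes tree estimation.

In both cases, attach leftover receivers to the hub with loss $\min(g,1/2)$. All the networks then lie in $\mathcal C(\epsilon,g,\rho)$.

A gadget has at most $6\rho^{-1/2}$ receivers, and the path uses at most $n/2$. The hypothesis on $n$ therefore allows $k\ge16\sqrt n$ gadgets. Lemma 5 gives $m\ge\ln(n/\delta)/(8\alpha_hd)$, which yields the stated bounds. ■

### 4.3 Upper bounds for a single edge

Call a count $Z$ with reference value $z$ *typical* if $|\sqrt Z-\sqrt z|\le\lambda$. For a typical count,
$$z\ge16L\quad\Longrightarrow\quad z/2\le Z\le2z. \tag{5}$$
We use three kinds of counts:

- $N_v$, with reference value $m\alpha_v$;
- $M_v=N_{\pi(v)}-N_v$, with reference value $\ell_vN_{\pi(v)}$;
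- the counts $n_{ij}$ of a pair $(A,B)$ with lca $u$, with reference values $S_{ij}^2=\mathbb E[n_{ij}\mid N_u]$, where $S_{ij}\ge0$.

A pair is typical if its four counts are. Each count is binomial, either outright or after conditioning on $N_{\pi(v)}$ or $N_u$. By Lemma 11, a fixed count is atypical with probability at most $2e^{-L}$, and a fixed pair with probability at most $8e^{-L}$.

**Lemma 6** *Let $(A,B)$ be a typical pair with lca $u$, and let $N=N_u$. Let $a,b$ be the probabilities of $Y_A=1$ and $Y_B=1$, given arrival at $u$.*

*(i) $D\le N$.*

*If the pair is separated, the following also hold.*

*(ii) $U\ge N$.*

*(iii) If $0<\eta\le1$ and $Nab\ge50000L\,(\eta+(1-a)(1-b))/\eta^2$, then $U-D<\eta N/5$.*

*(iv) If $a\le1/2$ and $Na,Nb\ge32L$, then $D\ge\frac N{1152}\min(1,Nab/L)$.*

**Proof:** If $N=0$ then $D=0$ and $U=\infty$, so assume $N>0$.

(i) Harris's inequality [5] says that increasing events of independent bits are nonnegatively correlated. Hence $S_{10}S_{01}\le S_{00}S_{11}$. Typicality gives $X^-\le(S_{00}-\lambda)_+\le\sqrt{n_{00}}$.

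(ii) For a separated pair, $Y_A$ and $Y_B$ are independent given arrival at $u$. So $S_{10}S_{01}=S_{00}S_{11}$, and $X^+\ge S_{00}+\lambda\ge\sqrt{n_{00}}$.

(iii) Put $\zeta=\lambda/\sqrt{ab}=\lambda\sqrt N/S_{11}\ge\lambda$. We have $S_{11}\ge4\lambda$ and $\sum S_{ij}\le2\sqrt N$. Therefore
$$X^+\le\frac{(S_{10}+2\lambda)(S_{01}+2\lambda)}{S_{11}-2\lambda}+\lambda=S_{00}+\lambda+\frac{2\lambda(S_{10}+S_{01}+S_{00}+2\lambda)}{S_{11}-2\lambda}\le S_{00}+9\zeta,$$
$$X^-\ge\frac{S_{10}S_{01}-2\lambda(S_{10}+S_{01})}{S_{11}+2\lambda}-\lambda=S_{00}-\lambda-\frac{2\lambda(S_{10}+S_{01}+S_{00})}{S_{11}+2\lambda}\ge S_{00}-5\zeta.$$
Since $X^-\le S_{00}$, we get $U-D\le14\zeta(2S_{00}+9\zeta)$. Thus
$$\frac{U-D}N\le28\sqrt{\frac{L(1-a)(1-b)}{Nab}}+\frac{126L}{Nab}<\frac\eta5.$$

(iv) If $b\ge1/2$, then $S_{01}^2\ge\max(N/4,16L)$, so $D\ge n_{01}\ge N/8$.

Otherwise $S_{10}^2\ge Na/2\ge16L$ and $S_{01}^2\ge Nb/2\ge16L$. The fraction $F$ in the definition of $X^-$ then satisfies
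$$F\ge\frac{S_{10}S_{01}/4}{3\max(S_{11},\lambda)}\ge\frac{\sqrt N}{24}\min\left(1,\frac{\sqrt{Nab}}\lambda\right).$$
Since $n_{10}\ge\lambda^2$, we obtain $D\ge\lambda^2+(F-\lambda)_+^2\ge F^2/2$. ■

**Corollary 7** *Let $w,w'$ be children of $x$, and let $0<\eta\le1$. Suppose that $(w,w')$ and $N_x$ are typical and that $m\ge10^5L\,c(w,w';\eta)$. Then $\eta N_x\ge50000L$ and*
$$(1-\eta/5)N_x<D(w,w')\le N_x\le U(w,w')<(1+\eta/5)N_x.$$

**Proof:** Since $c(w,w';\eta)\ge1/(\alpha_x\eta)$, we have $m\alpha_x\ge10^5L/\eta$. By (5), $N_x\ge m\alpha_x/2$. Apply Lemma 6(i)–(iii). ■

From now on, let $C_0=2\cdot10^9$.

**Lemma 8** *Let $m\ge C_0KL$. Let $v$ be inner, with parent $u$, distinct children $v_1,v_2$ and a sibling $w$. Suppose $(v_1,v_2)$, $(v,w)$, $N_u$, $N_v$ and $M_v$ are typical. Then*
$$N_u-N_v\ge\ell_vN_u/2,\qquad U(v_1,v_2)<(1+\ell_v/5)N_v,\qquad U(v_1,v_2)<D(v,w)\le N_u.$$

**Proof:** If $v$ has two children, the larger of $a_{v_1},a_{v_2}$ is at least $\beta_v/2$. So (1) gives $c(v_1,v_2;\ell_v)\le4K_v$. If it has more, then $c(v_1,v_2;\ell_v)\le c(v_1,v_2;\epsilon)\le K$.

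Corollary 7 now gives the second claim and $\ell_vN_u\ge16L$. The first claim follows by applying (5) to $M_v$. The inequality $D(v,w)\le N_u$ is Lemma 6(i).

Suppose $p_v\ge1/6000$. By (1), $c(v,w;\ell_v)\le2K_v/p_v\le12000K$. Using Corollary 7 again,
$$U(v_1,v_2)<N_v+\ell_vN_u/5\le(1-3\ell_v/10)N_u<D(v,w).$$

Suppose instead that $p_v<1/6000$. We have $K\ge1/(\mu_v\beta_v)$, $N_u\ge m\alpha_u/2$ and $\gamma_v,\gamma_w\ge\mu_v$. So $N_ua_v$ and $N_ua_w\beta_v$ are both at least $10^9L$. Lemma 6(iv) gives
$$D(v,w)\ge\frac{N_u}{1152}\min(1,10^9p_v)>5p_vN_u.$$
By (5), $N_v\le2m\alpha_v\le4p_vN_u$. Hence $U(v_1,v_2)<1.2N_v<5p_vN_u$. ■

### 4.4 Upper bounds for algorithms PG and SPG

Let $\mathcal E$ be the event that all counts $N_v,M_v$ are typical, and that all pairs of incomparable nodes of $T$ are typical. There are at most $2n-1$ nodes besides $s$, so
$$\Pr(\mathcal E)\ge1-20n^2e^{-L}. \tag{6}$$
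This event refers only to the true tree, not to the choices of the algorithm.

**Lemma 9** *If $m\ge C_0KL$ and $\mathcal E$ holds, then PG outputs $T$.*

**Proof:** Assume inductively that the active nodes are nodes of $T$, with correctly built subtrees. Their receiver sets partition the receivers. Any two of them are separated, so Lemma 6(ii) applies. Let $i,j$ be the chosen pair, with lca $x$.

Suppose some child of $x$ is not active. Then some inner node $v$ strictly below $x$ has only active children. For two of them, Lemma 8 gives
$$U(v_1,v_2)<N_{\pi(v)}\le N_x\le U(i,j).$$
This contradicts the choice of $i,j$. So all children of $x$ are active, and $i,j$ are among them.

If $k$ is a third child of $x$, Corollary 7 with $\eta=\epsilon$ gives
$$U(i,k)<(1+\epsilon/5)N_x\le(1+\epsilon/5)U(i,j).$$
If $k$ is active and is not a child of $x$, then $x$ is inner. By Lemma 8 and $\epsilon\le\ell_x$,
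$$U(i,k)\ge N_{\pi(x)}\ge(1+\ell_x/2)N_x\ge(1+\epsilon/5)(1+\ell_x/5)N_x>(1+\epsilon/5)U(i,j).$$
Thus step 3 selects exactly the children of $x$. ■

**Lemma 10** *Let the probes be sent in a network of $\mathcal M_\epsilon$ with topology $T$ and difficulty $K$.*

*(i) If $m\ge C_0KL$, all checks of $T$ pass on $\mathcal E$. Each single check passes with probability at least $1-22e^{-L}$.*

*(ii) Every fixed tree $\hat T\ne T$ has a check, determined by $\hat T$ and $T$, that passes with probability at most $18e^{-L}$ for every $m$.*

**Proof:** (i) Edge checks pass by Lemma 8. Fan checks pass by Corollary 7 with $\eta=\epsilon$, because $1+\epsilon/5\le(1+\epsilon/2)(1-\epsilon/5)$. Each argument uses typicality of at most two pairs and three further counts.

(ii) For a node $x\ne s$ of $\hat T$, let $\phi(x)$ be the lca in $T$ of its receivers. Call $x$ *collapsed* if its parent in $\hat T$ is a branch node with the same image under $\phi$. Receivers are never collapsed. Call a branch node $x$ *faithful* if the receiver sets of its children lie below pairwise distinct children of $\phi(x)$.

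Suppose all branch nodes are faithful and none is collapsed. Then two receivers with lca $x$ in $\hat T$ have lca $\phi(x)$ in $T$, and $\phi$ maps strict ancestors to strict ancestors. So $x$ and $\phi(x)$ have the same receivers. Every branch node of $T$ is the lca of two receivers, and is therefore in the image of $\phi$. This gives $\hat T=T$, a contradiction.

Choose a lowest branch node $x$ that is collapsed or unfaithful.

*Case 1: $x$ is faithful, and hence collapsed.* Take children $v_1,v_2$ and a sibling $w$ of $x$. The pair $(v_1,v_2)$ is separated at $\phi(x)$, and the pair $(x,w)$ has lca $\phi(x)$. If both pairs are typical, Lemma 6 gives
$$U(v_1,v_2)\ge N_{\phi(x)}\ge D(x,w).$$
So this edge check fails.

*Case 2: $x$ is unfaithful.* No child of $x$ is collapsed, so each child's receivers lie below a single child of $\phi(x)$. By the definition of $\phi(x)$, some two children $v_1,v_2$ are separated at $\phi(x)$. Since $x$ is unfaithful, some two children $w_1,w_2$ lie below the same child $z$ of $\phi(x)$. Thus $x$ has at least three children, and $z$ is inner in $T$.

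Suppose both pairs and $M_z$ are typical, and that their fan check passes. Then $D(w_1,w_2)\le N_z$, so
$$\ell_zN_{\phi(x)}\ge\epsilon D(w_1,w_2)\ge16L.$$
By (5), $M_z\ge\epsilon N_z/2$. Therefore
$$U(v_1,v_2)\ge N_z+M_z\ge(1+\epsilon/2)D(w_1,w_2),$$
which contradicts the check. ■

**Proof of Theorem 1(a), (b), (d):** Part (a) follows from Lemma 9 and (6).

For (b), condition on the candidate tree of phase $k$, which is independent of the probes used to check it. By Lemma 10(ii), the probability of ever accepting a wrong tree is at most $\sum_k18e^{-L_k}<\delta/10$.

Let $k$ be the first phase with $2^k\ge C_0KL_k$. By Lemmas 9 and 10(i), this phase builds and accepts $T$, except with probability $40n^2e^{-L_k}\le4\delta/5$. The number of probes used up to then is less than
$$2^{k+2}=O\big(K(\ln(n/\delta)+\ln\ln3K)\big).$$

For (d), Lemma 4 gives the upper bound and settles the case $K=\infty$. Otherwise take $L=5$ and $m=\lceil5C_0K\rceil$. Let $\theta'\in\mathcal M_\epsilon$ have a topology other than $T$.

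By Lemma 10, some check of $T$ passes with probability at most $18e^{-5}$ under $\theta'$, and at least $1-22e^{-5}$ under $\theta$. These probabilities differ by more than $1/2$. Lemma 12 gives $d(P_\theta,P_{\theta'})\ge1/(4m)$. ■

**Proof of the upper bounds in Theorem 2:** Take $L=\ln(20n^2/\delta)$ and
$$\bar K=16\rho^{-\kappa}\left(\frac1\epsilon+\frac{16g^2}{\epsilon^2}\right).$$
By Lemma 13, $c(w,w';\epsilon)\le\bar K$ for all siblings.

Let $v$ be inner. For distinct children $y,y'$ we have $\gamma_y\beta_v\ge\alpha_va_ya_{y'}$. For a sibling $w$ we have $\gamma_w\beta_v\ge\alpha_{\pi(v)}a_wa_v$. So Lemma 13 gives $\mu_v\beta_v\ge\rho^\kappa/16$. With (1), it also gives $1-a_v\le\ell_v+16g^2$. Hence $K\le\bar K$, and Theorem 1(a) proves the bound for tree estimation.

For the weights, note that $\bar K=O(\rho^{-\kappa}g/\epsilon^2)$. Take $m\ge C\rho^{-\kappa}gL/\epsilon^2$ and assume $\mathcal E$. The topology is correct by Lemma 9.

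By Corollary 7, $N_x\le\hat N_x\le(1+\epsilon/5)N_x$ at every node. So $\hat p_v$ is within $\epsilon/5$ of $N_v/N_u$, where $u=\pi(v)$. Also $N_u\ge m\rho/2\ge100gL/\epsilon^2$. Typicality of $M_v$ gives
$$\left|\frac{N_v}{N_u}-p_v\right|\le2\sqrt{\frac{gL}{N_u}}+\frac L{N_u}\le\frac\epsilon5+\frac\epsilon{100}.$$
The total error is less than $\epsilon/2$. ■

### 4.5 Running time

PG handles fewer than $2n$ nodes, and the counts for a pair of nodes take $O(m)$ time. With a priority queue, it runs in $O(n^2(m+\log n))$ operations. All checks take $O(n^2m)$ operations, because at each node it suffices to compare the largest relevant $U$ with the smallest relevant $D$.

## 5 Discussion

The cost of recovering a multicast tree is set by its hardest local feature. By Theorem 1(d) and the proof of Lemma 4, no global rearrangement is harder to exclude, beyond a constant factor, than the best change at a single edge. Theorem 2 shows that the factor $\ln n$ in Theorem 1 cannot be removed in general. We have not determined which individual networks require it.

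The transition in Theorem 2 occurs at loss $3/4$, although percolation on the binary tree already dies out at loss $1/2$. The reason is that a branch point is observed when a probe is received below two of its children. For subcritical binary subtrees of height $t$ and edge weight $q$, this has probability of order $(2q)^{2t}$. That falls below the probability $q^t$ of reaching a given receiver when $q<1/4$.

Our algorithms are centralized and work from the leaves upward, so they lack the top-down and distributed features of the algorithm in [3]. We have not optimized the constants. The networks used for the lower bounds in Theorem 2 have one node of high degree. Theorem 1(c) needs no such node.

## A Bounds for Binomial probabilities

The following form of the Chernoff bound goes back to Okamoto [10].

**Lemma 11** *If $Z$ is binomial with mean $z$, then $\Pr(|\sqrt Z-\sqrt z|>\lambda)\le2e^{-\lambda^2}$.*

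**Proof:** Assume $z>0$. The Chernoff bound for the upper or lower tail at $t\ge0$ is $\exp(-(t\ln(t/z)-t+z))$. From $\ln y\le y-1$ with $y=\sqrt{z/t}$, we get $t\ln(t/z)\ge2t-2\sqrt{tz}$, which also holds at $t=0$. So $t\ln(t/z)-t+z\ge(\sqrt t-\sqrt z)^2$. ■

## B Some useful Lemmas

The first lemma collects standard inequalities of Le Cam.

**Lemma 12** *Let $d=d(P,Q)$. Let $E$ be an event determined by $m$ independent samples and auxiliary randomness. Then*
$$P^m(E^c)+Q^m(E)\ge\tfrac12(1-d/2)^{2m}\qquad\text{and}\qquad|P^m(E)-Q^m(E)|^2\le md.$$
*If $d\le1$, then $(1-d/2)^{2m}\ge e^{-2md}$.*

**Proof:** We have $\sum\sqrt{P^mQ^m}=(1-d/2)^m$. By Cauchy–Schwarz, its square is at most $2\sum\min(P^m,Q^m)$, which proves the first inequality. Cauchy–Schwarz also bounds the squared total variation distance by $d(P^m,Q^m)=2-2(1-d/2)^m\le md$. Finally, $1-y\ge e^{-2y}$ on $[0,1/2]$. ■

The next proof is a recursion in the spirit of the resistance bounds for percolation in [7].

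**Lemma 13** *In a network of $\mathcal C(\epsilon,g,\rho)$, any siblings $w,w'$ with parent $x$ satisfy $\alpha_xa_wa_{w'}\ge\rho^\kappa/16$ and $1-a_w\le4g$.*

**Proof:** Put $q=\min(1-g,1/4)$ and $\sigma=\kappa/2\in[1/2,1)$, so that $q^{\sigma-1}=2$. Let $\tau_x=(\alpha_x/\rho)^\sigma\ge1$. We prove by induction from the leaves that $1/\beta_x\le2\tau_x-1$. This holds at receivers.

Let $w$ be a child of $x$, and put $y=p_w^{\sigma-1}\in[1,2]$. Then $1/p_w=y^{1/(1-\sigma)}\ge y^2$ and $\tau_w=p_w^\sigma\tau_x$. The induction hypothesis gives
$$\frac1{a_w}\le2\tau_xy-y^2\le4\tau_x-2(2-y)-y^2\le4\tau_x-3. \tag{7}$$
Let $a$ be the least $a_w$ among the children of $x$. There are at least two children, so $\beta_x\ge a(2-a)$. Hence
$$\frac1{\beta_x}\le\frac12\left(\frac1a+\frac1{2-a}\right)\le\frac12(4\tau_x-3+1)=2\tau_x-1.$$
This completes the induction. Now (7) yields
$$\alpha_xa_wa_{w'}\ge\frac{\alpha_x}{16\tau_x^2}=\frac{\rho^\kappa\alpha_x^{1-\kappa}}{16}\ge\frac{\rho^\kappa}{16}.$$

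The second claim is trivial for $g>1/4$. For $g\le1/4$, induction with (1) gives $1-a_w\le g+(2g)^2\le2g$. ■
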